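# Exponentially Many Subgame Perfect Equilibria in a Queue with Nondecreasing Service Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Customers observe the length of a single server Markovian queue and decide whether to join. The service rate is nondecreasing in the queue length and takes values in $[m,M]$, where $m<M$. Burnetas and Dimitrakopoulos showed that this game has $O(R)$ pure threshold equilibria, where $R$ is the ratio of the service reward to the waiting cost. We determine when such a bound extends to all pure subgame perfect equilibria. If the arrival rate satisfies $\lambda\le m$, every equilibrium is a threshold strategy. If $\lambda>m$, then for every large $R$ some service policy has at least $2^{cR}$ strict equilibria, which is optimal up to the constant $c>0$. These equilibria differ only at transient states. We then let a fixed positive share of the customers join unconditionally, at a rate below $M$, so that all states are recurrent. For $\lambda>m$ and large $R$, a truncated linear service policy has at least $\exp(cR\log\log R/\log R)$ strict equilibria. For any such share, a suitable two-speed policy and reward give a strict equilibrium whose stationary distribution has two distant modes of comparable probability.

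## 1 Introduction

A server that accelerates under congestion makes the delay of a customer depend on the people who arrive after her. If they join, the queue stays long and she is served quickly. If they balk, the server slows down while she is still waiting. Even under the FCFS discipline and with full information, her decision therefore rests on her expectations about later arrivals.

Burnetas and Dimitrakopoulos (2017) study this game for a Markovian queue with nondecreasing service rates. They define equilibrium by requiring optimal behavior at every state, and then make two simplifications. They impose the equilibrium conditions only on recurrent states, and they consider only threshold strategies. For such strategies they prove that the delay is monotone in the observed queue length. They also list the pure threshold equilibria by scanning a range of thresholds whose length is linear in $R$.

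The present paper asks how much of this picture survives without the simplifications. The answer depends on whether the arrival rate $\lambda$ exceeds the slowest permitted speed $m$. When $\lambda\le m$, the delay is strictly increasing under every strategy, so nothing is lost. When $\lambda>m$, the largest possible number of pure equilibria is $2^{\Theta(R)}$, however narrow the interval $[m,M]$ is.

The equilibria behind this lower bound agree on their recurrent class, so they are consistent with the numerical findings of Burnetas and Dimitrakopoulos. However, transient states disappear once some customers are *captive*, meaning that they join whatever they see. Emergency cases and customers who join by mistake are examples. We give two constructions for any fixed positive captive share. In the first, strategic customers balk at one queue length and join at a much larger one, and both lengths have stationary probability bounded away from zero. In the second, a single truncated linear service policy supports a nearly exponential number of strict equilibria, all with different stationary distributions.

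The study of joining decisions in observable queues began with Naor (1969) and is surveyed by Hassin and Haviv (2003) and Hassin (2016). Optimality at transient states is the subgame perfection requirement of Hassin and Haviv (2002). Altman and Shimkin (1998) used coupling to handle the effect of later arrivals under processor sharing. Besides Burnetas and Dimitrakopoulos (2017), the closest work is Brooms (2005). For an FCFS queue with load-increasing service rate, he shows that a particular class of decision rules contains finitely many equilibria, at least one of them nonrandomized. For the unobservable two-speed queue, Dimitrakopoulos and Burnetas (2016) obtain at most three equilibria, and they remark that non-threshold equilibria may arise when customers have more information.

Non-threshold behavior is known in models where the queue length is a signal about something hidden. The hidden quantity is the residual service time in Altman and Hassin (2002) and Kerner (2011), product quality in Debo, Parlour and Rajan (2012), and the number of abandoned tickets in Kerner, Sherzer and Yanco (2017). Avrachenkov and Yechiali (2026) raise the same possibility for a hidden environment. In our setting nothing is hidden. To our knowledge, no superpolynomial lower bound on the number of pure equilibria was known for this model.

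Section 2 describes the model, and Section 3 gives the upper bounds. Section 4 proves the exponential lower bound. Sections 5 and 6 treat captive customers under two-speed and linear service policies. Section 7 gives a small example, and Section 8 concludes.

## 2 Model Description

Customers arrive at a single server FCFS queue according to a Poisson process with rate $\lambda$. When $n\ge1$ customers are present, service is completed at rate $\mu_n$. For $0<m<M$, let $\mathcal M(m,M)$ be the set of service policies with
$$m\le\mu_1\le\mu_2\le\cdots\le M .$$

Captive customers arrive at rate $\nu\in[0,\lambda)$ and always join. The others, who arrive at rate $\lambda-\nu$, are strategic. They know the parameters and the service policy, observe the number present, and either balk or join without the option of reneging. Balking yields $0$, and joining yields $R$ minus the sojourn time. Thus the waiting cost is normalized to $1$. The case $\nu=0$ is the model of Burnetas and Dimitrakopoulos (2017).

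A strategy is a sequence $p=(p_0,p_1,\dots)$ of joining probabilities. It is a *threshold strategy* if, for some $t$, we have $p_n=1$ for $n<t$ and $p_n=0$ for $n>t$. We write $p^{(t)}$ for the pure strategy that joins exactly when $n<t$. Under $p$, the number in the system $Q(\cdot)$ is a birth-and-death process with death rates $\mu_n$ and birth rates
$$\lambda_n=\nu+(\lambda-\nu)p_n .$$

For $0\le k\le n$, let $V(k,n)$ be the expected time until the $k$th departure when $Q(0)=n$. A customer who finds $n-1$ others and joins has expected sojourn time
$$v(n)=v(n;p)=V(n,n).$$

The strategy $p$ is an *equilibrium* if, for every $n\ge1$, $v(n)<R$ implies $p_{n-1}=1$ and $v(n)>R$ implies $p_{n-1}=0$. These are the symmetric subgame perfect equilibria, denoted by $\Omega$ in Burnetas and Dimitrakopoulos (2017). A pure strategy is a *strict equilibrium* if, for every $n\ge1$,
$$v(n)<R\ \text{ when } p_{n-1}=1,\qquad v(n)>R\ \text{ when } p_{n-1}=0. \tag{1}$$

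Asymptotic notation refers to $R\to\infty$ with $\lambda,\nu,m,M$ fixed. All estimates are uniform over the states and strategies under consideration.

## 3 Equilibrium Analysis

We first collect three elementary properties of the delay. Part (iii) extends the monotonicity result of Burnetas and Dimitrakopoulos (2017, Proposition 1) and is likewise proved by coupling. Let $q_r$ be the number of customers present just before the $r$th departure.

**Lemma 1.** *For any policy in $\mathcal M(m,M)$ the following hold.*

(i) $V(k,n)=E\sum_{r=1}^k 1/\mu_{q_r}$. *In particular, $k/M\le V(k,n)\le k/m$.*

(ii) *If $p\ge p'$ coordinatewise, then $v(n;p)\le v(n;p')$ for all $n$.*

(iii) *If $p_n$ is nonincreasing in $n$, then $v(n;p)$ is nondecreasing in $n$.*

**Proof.** (i) Give a departure from state $q$ the weight $1/\mu_q$. While the system is nonempty, the accumulated weight minus the elapsed time is a martingale. The system is nonempty until the $k$th departure, whose time is integrable, so optional stopping applies.

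(ii) Couple the systems so that $Q\ge Q'$ and every departure from $Q'$ is matched by one from $Q$. This is possible because $\mu_n$ is nondecreasing and $\lambda_n\ge\lambda_n'$.

(iii) Start two systems at $n$ and $n+1$. While they differ by one, match every entry to the larger system with an entry to the smaller, and every departure from the smaller with a departure from the larger. The first unmatched event makes them equal, and they move together afterwards. The larger system is never more than one departure ahead. Hence its $(n+1)$th departure does not precede the $n$th departure of the smaller system. ∎

The next result bounds the number of pure equilibria and gives a condition under which thresholds describe all equilibria.

**Proposition 1.** *Let $0\le\nu<\lambda$ and take any policy in $\mathcal M(m,M)$.*

(i) *There are at most $2^{(M-m)R+1}$ pure equilibria, and at most $(M-m)R+2$ of them are threshold strategies.*

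(ii) *If $\lambda\le m$, then $v(n;p)$ is strictly increasing in $n$ for every $p$, and every equilibrium is a threshold strategy.*

**Proof.** (i) By Lemma 1(i), an equilibrium has $p_{n-1}=1$ for $n<mR$ and $p_{n-1}=0$ for $n>MR$. At most $(M-m)R+1$ coordinates remain.

(ii) For $1\le k\le n$ put $S(k,n)=V(k,n)-V(k-1,n-1)$. Conditioning on the first event gives
$$\mu_nS(k,n)=1+\lambda_n\,[V(k,n+1)-V(k,n)].$$
Lemma 1(i) gives $V(k,n)-V(k-1,n)\le1/m$, so
$$\mu_nS(k,n)\ge1-\lambda_n/m+\lambda_nS(k,n+1).$$
Since $\lambda_n\le m$, the inequality $S(k,n+1)>0$ implies $S(k,n)>0$. For fixed $k$, Lemma 1(i) shows that $S(k,n)\to1/\lim_i\mu_i>0$ as $n\to\infty$. Backward induction gives $S(k,n)>0$ for all $n\ge k$. Taking $k=n$ proves that $v$ is strictly increasing, and the threshold structure follows. ∎

## 4 Exponentially many equilibria

In this section $\nu=0$ and $\lambda>m$. We divide a range of states into cells of bounded length. In each cell customers join on a single run of consecutive states, which has two possible positions. We choose the service rates so that either position is self-enforcing, whatever is chosen in the other cells.

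We begin by splitting the delay into an additive part and a small remainder. Write $w_n=1/\mu_n$.

**Lemma 2.** *Suppose that $w_n=\alpha$ for $n\le T$, that $p_T=0$, and that $p_n=0$ for all large $n$. Start from $n>T$. Let $Z$ be the number of customers who join before $Q$ reaches $T$, and let $n^*$ be the least $i\ge n$ with $p_i=0$. Then $v(n)=U(n)+\Delta(n)$, where*
$$U(n)=\alpha T+\sum_{i=T+1}^n(\alpha-h_i),\qquad h_i=\alpha-w_i+\lambda_iw_ih_{i+1},$$
*and*
$$(\alpha-w_{T+1})\,E(Z-T)^+\le\Delta(n)\le(\alpha-w_{n^*})\,E(Z-T)^+ .$$

**Proof.** The passage to $T$ contains $D=n-T+Z$ departures, and afterwards $Q$ never exceeds $T$. By Lemma 1(i),
$$v(n)=n\alpha-E\sum_{r\le\min(n,D)}(\alpha-w_{q_r}).$$
Let $h_i$ be the expected sum of $\alpha-w_{q_r}$ over a passage from $i$ to $i-1$. Conditioning on the first event gives the stated recursion. Extending the sum above to all $r\le D$ turns the right side into $U(n)$. The extension adds $(Z-T)^+$ terms, each with $T<q_r\le n^*$. ∎

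Define
$$\sigma_r(\rho)=\rho+\dots+\rho^r,\qquad B_r(\rho)=\sigma_1(\rho)+\dots+\sigma_r(\rho),\qquad B_0=0 .$$
Put $U(T)=\alpha T$. At a balking state $i$, the increment $U(i)-U(i-1)$ equals $w_i$. Now take a run of joining states with mean service time $y$, followed by a balking state with mean service time $y'$. By induction on $r$, the increment of $U$ at the $r$th state of the run, counted from the top, is
$$y-(\alpha-y)\,\sigma_r(\lambda y)-(y-y')(\lambda y)^r. \tag{2}$$

We next fix the run length $j$ and the cell length $L$. Choose $w^*$ with $m<1/w^*<\min(\lambda,M)$, and evaluate the $B_r$ at $\rho=\lambda w^*>1$. Since $B_{r+1}\ge\rho B_r$, the interval
$$\Big((j+1)\frac{B_j}{B_{j-1}},\ (j-1)\frac{B_j}{B_{j-2}}\Big)$$
has length at least $(j-1)\rho-(j+1)>1$ for large $j$. It then contains an integer $L$, and $L/B_j<(j-1)/B_{j-2}\to0$ as $j\to\infty$. Fix such a pair with $j\ge3$ and $w^*(1+L/B_j)<1/m$.

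For $w$ near $w^*$ put
$$\kappa=\frac{L}{B_j(\lambda w)},\qquad \alpha(w)=(1+\kappa)w,\qquad F_r=\kappa B_r(\lambda w)-(r+1).$$
The sequence $F_r$ is convex and $F_0=-1$. At $w=w^*$, the choice of $L$ says that $F_{j-2}<0$ and $F_{j-1}>1$. Hence there is a compact interval $I$ with $w^*$ in its interior on which $\lambda w>1$, $1/M<w<\alpha(w)<1/m$, and
$$F_0,\dots,F_{j-2}<0,\qquad 1<F_{j-1}<F_j=L-j-1. \tag{3}$$

The remainder $\Delta$ will help to break ties, so we need to know how fast it grows from cell to cell. Given $y_r>0$, consider a walk on $\{0,\dots,j+1\}$ that starts at $j$ and is absorbed at $0$. From $1,\dots,j$ it steps down with probability $\theta_r=1/(1+\lambda y_r)$ and up otherwise. From $j+1$ it steps down. Let $\xi_r$ be its number of upward steps. With the $\xi_r$ independent, put
$$Z_i=\xi_1+\dots+\xi_i,\qquad \varepsilon_i=E(Z_i-T)^+,\qquad \varepsilon_0=0 .$$

**Lemma 3.** *There are constants $C,\gamma,\delta_0>0$ with the following property. If $T$ is a large integer, $w\in I$, $1\le i\le\delta_0T$ and $w\ge y_1\ge\dots\ge y_i\ge w/(1+1/T)$, then*
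$$e^{-CT}\le\varepsilon_i\le e^{-\gamma T}\qquad\text{and}\qquad\varepsilon_{i-1}\le C\,\frac iT\,\varepsilon_i .$$

**Proof.** The $\theta_r$ are bounded away from $0$ and $1$. Let $\beta>0$ be a uniform lower bound on $\theta_r^j$. From any position, the walk is absorbed without another upward step with probability at least $\beta$. Therefore
$$P(\xi_r\ge x)\le(1-\beta)^x,\qquad P(\xi_r\ge x)\le\beta^{-1}P(\xi_r=x).$$
By the first bound there is a constant $z>1$ with $Ez^{\xi_r}\le2$. Then $\varepsilon_i\le2^iz^{-T}/\log z$, which gives the upper bound for small $\delta_0$. Oscillation between $j$ and $j+1$ gives $\varepsilon_i\ge P(\xi_1>T)\ge(1-\theta_1)^{T+1}$, and hence the lower bound.

The walk reaches any given position in $\{1,\dots,j\}$ without an upward step with probability at least $\beta$, and position $j+1$ leads directly to $j$. So from any position, the probability of exactly $a$ further upward steps is at most $\beta^{-1}P(\xi_r=a)$. Stopping at the $(x-a)$th upward step gives
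$$P(\xi_r=x)\le\beta^{-2}P(\xi_r=x-a)\,P(\xi_r=a),\qquad 0\le a\le x .$$
For $r<i$ we have $\theta_i\ge\theta_r$ and $(1-\theta_i)/(1-\theta_r)\ge y_i/y_r\ge(1+1/T)^{-1}$. Comparing the probabilities of individual paths shows that $P(\xi_r=a)\le e\,P(\xi_i=a)$ for $a\le T$. Summing over $0\le a\le\min(x,T)$, we obtain
$$\min(x,T)\,P(\xi_r=x)\le e\beta^{-2}P(\xi_r+\xi_i=x).$$
Convolution with the other summands yields
$$E\big[\min(\xi_r,T);\,Z_{i-1}=x\big]\le e\beta^{-2}P(Z_i=x).$$
If $Z_{i-1}\ge T$, then $\sum_{r<i}\min(\xi_r,T)\ge T$. Summing over $r<i$ therefore gives
$$T\,P(Z_{i-1}=x)\le e\beta^{-2}\,i\,P(Z_i=x),\qquad x\ge T.$$
Multiply by $x-T$ and sum over $x\ge T$. ∎

We can now show that the exponential bound of Proposition 1(i) has the right order whenever Proposition 1(ii) does not apply.

**Theorem 1.** *Let $\nu=0$ and $m<\min(\lambda,M)$. There is $c>0$ such that, for every sufficiently large $R$, some policy in $\mathcal M(m,M)$ has at least $2^{cR}$ strict equilibria, none of which is a threshold strategy.*

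**Proof.** *The policy.* The function $\alpha(w)$ is rational, and it is not constant because $\alpha(w)>w$ for all $w>0$. So $\alpha(I)$ is an interval of positive length. For large $R$ we can therefore choose an integer $T=\Theta(R)$ and $w\in I$ such that, with $\alpha=\alpha(w)$,
$$\alpha T=R-\eta,\qquad\eta=e^{-R^2}.$$
Let $\delta\le\min(\delta_0,1/(2C))$ be a small positive constant. Put $K=\lfloor\delta T\rfloor$ and $t_i=T+iL$. Cell $i$, for $1\le i\le K$, consists of the states $t_{i-1}<n\le t_i$. Define recursively
$$y_1=w,\qquad\zeta_i=\tfrac12(\alpha-w)\varepsilon_i,\qquad y_{i+1}=y_i-\zeta_i .$$
This is well defined because $\varepsilon_i$ depends only on $y_1,\dots,y_i$. By induction, Lemma 3 applies for every $i\le K$, and $0\le w-y_{i+1}=O(Te^{-\gamma T})$. Set
$$w_n=\begin{cases}\alpha,&n\le T,\\ y_i,&t_{i-1}<n<t_i,\ \ 1\le i\le K,\\ y_{i+1},&n=t_i,\ \ 1\le i\le K,\\ y_{K+1},&n>t_K.\end{cases}$$
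For large $R$ this policy belongs to $\mathcal M(m,M)$.

*The strategies.* Take any $\chi\in\{0,1\}^K$. Customers join at all $n<T$. In cell $i$ they join at
$$t_i-j,\dots,t_i-1\ \ \text{ if }\chi_i=1,\qquad\qquad t_i-j-1,\dots,t_i-2\ \ \text{ if }\chi_i=0 .$$
They balk everywhere else, in particular at every $t_i$. We verify (1) for each of these $2^K$ strategies.

During a passage from $t_i$ to $t_{i-1}$, the number of customers who join has the law of $\xi_i$, for either value of $\chi_i$. Successive passages are independent. Thus the variable $Z$ of Lemma 2 has the law of $Z_i$ when $n=t_i$, and is stochastically smaller for the other $n$ in cell $i$. In particular, $\Delta(n)=o(1)$ in all cells.

*States inside a cell.* Suppose for the moment that every $y_r$ is replaced by $w$. By (2), as $n$ runs through cell $i$, the quantity $(U(n)-U(t_{i-1}))/w$ takes the values
$$\begin{aligned}&1,\dots,L-j-1,\ \ F_{j-1},\ \ F_{j-2},\dots,F_0,\ \ 0&&\text{if }\chi_i=1,\\ &1,\dots,L-j-2,\ \ F_{j-1}-1,\ \ F_{j-2}-1,\dots,F_0-1,\ \ -1,\ \ 0&&\text{if }\chi_i=0.\end{aligned}$$
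Both lists end in $0$, so $U(t_i)=\alpha T$ for every $i$. By (3), all other entries are bounded away from zero, and they are negative exactly when $p_{n-1}=1$.

Restoring the true $y_r$ changes $U(n)$ by $O(T^2e^{-\gamma T})$. Since $\eta$ and $\Delta(n)$ are also $o(1)$, condition (1) holds for $t_{i-1}<n<t_i$. We also obtain $v(t_i)=R+o(1)$.

*The last state of a cell.* By (2), the exact increment of $U$ over cell $r$ is
$$\varphi(y_r)-\zeta_r\big(1+\chi_r\sigma_j(\lambda y_r)\big),\qquad\text{where }\ \varphi(y)=Ly-(\alpha-y)B_j(\lambda y).$$
The definition of $\alpha$ gives $\varphi(w)=0$. Lemma 3 gives $\varepsilon_{r-1}\le C\delta\varepsilon_r$, and hence $\sum_{r<i}\varepsilon_r\le2C\delta\varepsilon_i$. It follows that $\varphi(y_r)=O(w-y_r)=O(\delta\varepsilon_r)$, and so
$$\sum_{r\le i}|\varphi(y_r)|+\sum_{r<i}\zeta_r\big(1+\sigma_j(\lambda y_r)\big)=O(\delta\varepsilon_i),$$
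with a constant independent of $\delta$. Lemma 2 gives $\Delta(t_i)=(\alpha-w+o(1))\varepsilon_i$, and Lemma 3 gives $\eta=o(\varepsilon_i)$. Altogether,
$$v(t_i)-R=(\alpha-w)\,\varepsilon_i\left[\frac{1-\chi_i\sigma_j(\lambda y_i)}2+O(\delta)+o(1)\right].$$
For large $R$ we have $\lambda y_i\ge1$, so $\sigma_j(\lambda y_i)\ge3$. Fix $\delta$ small enough. The bracket is then positive if $\chi_i=0$ and negative if $\chi_i=1$. Since $p_{t_i-1}=\chi_i$, this is (1) at $n=t_i$.

*The remaining states.* For $n\le T$ we have $v(n)=n\alpha\le R-\eta$. For $n>t_K$ we have $v(n)=v(t_K)+(n-t_K)y_{K+1}>R$. Thus all $2^K$ strategies are strict equilibria, and $K=\Theta(R)$. ∎

These equilibria persist for all sufficiently small $\nu>0$. Indeed, a captive customer arrives before the $n$th departure with probability at most $\nu n/m$, so $v(n)$ is continuous at $\nu=0$, and (1) holds automatically for $n>MR$. The permitted $\nu$ depends on $R$, however. In the next two sections $\nu$ is fixed.

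## 5 Two-speed service policy

Suppose that the service rate lies between $\nu$ and $\lambda$. The queue then drifts downward where strategic customers balk and upward where they join. It moves quickly away from a state $b$ at which balking gives way to joining, and the delay near $b$ depends on the direction it takes.

**Lemma 4.** *Let $1\le a<b<a'$. Suppose that $p_n=0$ for $a<n<b$, that $p_n=1$ for $b\le n<a'$, and that $\nu+\epsilon\le\mu_n\le\lambda-\epsilon$ for $a<n<a'$, where $\epsilon>0$. Start from $n\in[a,a']$. Let $H$ be the hitting time of $\{a,a'\}$, let $D$ be the number of departures up to $H$, and let $u(n)=P(Q(H)=a')$. Then $ED\le\lambda(a'-a)/\epsilon$, and*
$$v(n)=E\Big[\sum_{r\le\min(D,n)}\frac1{\mu_{q_r}}+V\big((n-D)^+,Q(H)\big)\Big]. \tag{4}$$
*The increments $d_n=u(n+1)-u(n)$, for $a\le n<a'$, are nonnegative, sum to $1$, and satisfy*
$$\lambda_nd_n=\mu_nd_{n-1},\qquad a<n<a'. \tag{5}$$

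**Proof.** The function $|Q-b+\frac12|$ has drift at least $\epsilon$ at every state strictly between $a$ and $a'$. Hence $EH\le(a'-a)/\epsilon$, and $ED\le\lambda EH$. Equation (4) follows from Lemma 1(i) and the strong Markov property. Equation (5) is the first-step equation for $u$, which is nondecreasing with $u(a)=0$ and $u(a')=1$. ∎

We apply this to the two-speed policies of Burnetas and Dimitrakopoulos (2017, Section 6). Under any threshold strategy the ratios $\lambda_n/\mu_{n+1}$ are nonincreasing, so the stationary distribution is unimodal. The following equilibrium has two modes. In it, each strategic customer simply applies Naor's rule to the speed that she observes.

**Theorem 2.** *Let $0<\nu<\lambda$, and put $g=(\lambda/\nu)^{1/4}$, $\mu_l=g\nu$ and $\mu_h=g^3\nu$. Let $R$ be sufficiently large, with $R\mu_l$ and $R\mu_h$ at distance at least $1/R$ from the integers. Put*
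$$t=\lfloor R\mu_l\rfloor,\qquad t'=\lfloor R\mu_h\rfloor,\qquad b=\lfloor(t+t')/2\rfloor,$$
*and let $\mu_n=\mu_l$ for $n<b$ and $\mu_n=\mu_h$ for $n\ge b$. Then joining exactly when $n<t$ or $b\le n<t'$ is a strict equilibrium. Its stationary distribution has modes at $t$ and $t'$. The balking state $t$ and the joining state $t'-1$ both have probability at least a positive constant that depends only on $g$.*

**Proof.** For $n\le t$ we have $v(n)\le n/\mu_l<R$, and for $n>t'$ we have $v(n)\ge n/\mu_h>R$. Put $\ell=\lceil\sqrt R\rceil$.

Let $t\le n\le b-\ell$ and $k\le n$. Below $b$, the function $g^{(Q-t)^+}$ has zero drift except at $t$, where its drift is $\nu(g-1)$. The $k$th departure takes expected time $O(R)$. By Dynkin's formula, $Q$ reaches $b$ before that departure with probability at most
$$g^{-(b-t)}\big(g^{n-t}+O(R)\big)=O(g^{-\ell}).$$
Lemma 1(i) then gives $V(k,n)=k/\mu_l+O(Rg^{-\ell})$.

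Similarly, on the states $Q\ge b$ the function $g^{(t'-Q)^+}$ has zero drift except at $t'$. The same argument gives $V(k,n)=k/\mu_h+O(Rg^{-\ell})$ for $b+\ell\le n\le t'$. These errors are $o(1/R)$, so (1) holds in both ranges.

For $|n-b|<\ell$, apply Lemma 4 with $a=b-\ell$ and $a'=b+\ell$. Since $ED=O(\ell)$ and $b=R\mu_l(1+g^2)/2+O(1)$, equation (4) gives
$$\frac{v(n)}R=\frac{1+g^2}2\Big(1-u(n)+\frac{u(n)}{g^2}\Big)+o(1).$$
The main term increases with $1-u(n)$ and equals $1$ when $1-u(n)=1/(g^2+1)$. By (5), $d_{b-1\pm i}=g^{-i}d_{b-1}$. Therefore
$$1-u(b)\to\frac1{g+1}>\frac1{g^2+1},\qquad 1-u(b+1)\to\frac1{g^2+g}<\frac1{g^2+1}.$$
As $u$ is nondecreasing, $v(n)>R$ for $b-\ell<n\le b$ and $v(n)<R$ for $b<n<b+\ell$. This completes the proof of (1).

The stationary probabilities satisfy
$$\frac{\pi_{n+1}}{\pi_n}=\begin{cases}g^3,&n<t,\\ g^{-1},&t\le n<b-1,\\ g,&b\le n<t',\\ g^{-3},&n=b-1\ \text{ or }\ n\ge t'.\end{cases}$$
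They decay geometrically away from $t$ and $t'$, and $\pi_{t'}/\pi_t=g^{t+t'-2b-2}\in\{g^{-2},g^{-1}\}$. The remaining claims follow. ∎

## 6 Linear service policy

We now let the speed grow linearly with the queue length:
$$\mu_n=\min\Big\{M,\ \max\Big\{m,\ \frac{n+s}R\Big\}\Big\}, \tag{6}$$
where $s$ is a constant. Within the permitted range of speeds, the current backlog would take about $R$ time units to clear at the current speed. We show that this allows the configuration of Section 5 to be repeated many times on a logarithmic scale.

Assume that $\max(m,\nu)<\min(\lambda,M)$, and fix $x^*$ strictly between these two numbers. Put
$$\psi(x)=\frac\nu{x-\nu}-\frac x{\lambda-x},\qquad s=\frac12-\psi(x^*).$$
Take $\delta>0$ so small that $J=[x^*-\delta,x^*+\delta]$ lies in the same open interval and $s+\psi(x)\in[\frac14,\frac34]$ on $J$. We will reduce $\delta$ further in Lemma 6. The *window* is the set of states with $(n+s)/R\in J$.

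Choose $\omega>1$ with $\nu\omega\le x\le\lambda/\omega$ for all $x\in J$, and now let $\ell=\lceil3\log R/\log\omega\rceil$. Call $t$ a *peak* of $p$ if $[t-\ell,t+\ell]$ lies in the window, $p=1$ on $[t-\ell,t)$, and $p=0$ on $[t,t+\ell)$. For a peak $t$ write $c_t=s+\psi(\mu_t)\in[\frac14,\frac34]$.

**Lemma 5.** *If $t$ is a peak, then uniformly in $0\le k\le t$,*
$$V(k,t)=\frac{kR}{t+c_t}+o(1).$$

**Proof.** Write $x=\mu_t$ and $z=Q-t$, so that the service rate is $x+z/R$ for $|z|\le\ell$. Let $\tau$ be the time of the $k$th departure. Let $\tau'$ be the minimum of $\tau$ and the first time that $|z|=\ell$.

The function $\omega^{|z|}$ has nonpositive drift for $0<|z|<\ell$ and bounded drift at $0$. Since $E\tau=O(R)$, Dynkin's formula gives $P(\tau'<\tau)=O(R\omega^{-\ell})=O(R^{-2})$. Hence $E\tau=E\tau'+O(1/R)$, and the expected number of departures up to $\tau'$ is $k+O(1/R)$.

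Define $f$ by $f(0)=0$ and
$$f(z)-f(z-1)=\frac x{(x-\nu)(\lambda-x)}+\frac{z^+}{x-\nu}+\frac{(-z)^+}{\lambda-x}.$$
Substitution, separately for $z\ge0$ and $z<0$, shows that
$$\lambda_{t+z}\,[f(z+1)-f(z)]-x\,[f(z)-f(z-1)]=\psi(x)-z,\qquad|z|<\ell .$$
So $f$ has drift $\psi(x)-z+O(\ell^2/R)$ for $|z|<\ell$, and $f=O(\ell^2)$ for $|z|\le\ell$. Dynkin's formula gives $E\int_0^{\tau'}(z-\psi(x))=O(\ell^2)$, where the integral is over time. Therefore
$$k+O(1/R)=E\int_0^{\tau'}\Big(x+\frac zR\Big)=\Big(x+\frac{\psi(x)}R\Big)E\tau'+O(\ell^2/R).$$
Since $x+\psi(x)/R=(t+c_t)/R$, the lemma follows. ∎

Between two consecutive peaks there is some freedom in choosing where joining resumes. Put
$$u_0=\frac{\lambda-x^*}{\lambda-\nu},\qquad u_1=1-\frac{x^*}\lambda(1-u_0).$$
Then $0<u_0<u_1<1$. Let $A$ be the closed middle third of $[u_0,u_1]$.

**Lemma 6.** *Let $\delta$ be sufficiently small and $R$ sufficiently large. Suppose that $t$ and $t'=t+N$ are peaks, where $N=O(\ell)$. Suppose also that $p=0$ on $[t,b)$, that $p=1$ on $[b,t')$, and that $(b-t)/N\in A$. Then (1) holds for $t<n\le t'$.*

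**Proof.** Apply Lemma 4 with $a=t$ and $a'=t'$, so that $ED=O(\ell)$. With $k=(n-D)^+$, equation (4) reads
$$v(n)-R=E\sum_{r\le\min(D,n)}\Big(\frac1{\mu_{q_r}}-\frac Rn\Big)+E\Big[V(k,Q(H))-\frac{kR}n\Big].$$
Each term of the first sum is $O(\ell/R)$. By Lemma 5, the quantity in square brackets is
$$\frac Rn\big(n-Q(H)-c_{Q(H)}\big)\,\frac k{Q(H)+c_{Q(H)}}+o(1),$$
and the last fraction is $1+O((D+\ell)/R)$. It follows that
$$\frac nR\,\big(v(n)-R\big)=G(n)-Ec_{Q(H)}+o(1),\qquad G(n)=n-t-Nu(n).$$
Since $Ec_{Q(H)}\in[\frac14,\frac34]$, it suffices to show that $G\ge1-o(1)$ on $[t+1,b]$ and $G\le0$ on $[b+1,t']$.

By (5), $d_n$ is nondecreasing up to $n=b-1$ and nonincreasing afterwards. Thus $G$ is concave on the first interval and convex on the second, so only the four endpoints need checking. Because $t$ and $t'$ are peaks, $b-t\ge\ell$ and $t'-b\ge\ell$. Equation (5) gives $d_t\le\omega^{1-\ell}$, so $G(t+1)=1-o(1)$. Also $G(t')=0$.

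All service rates in the window are within $\delta$ of $x^*$. Comparing (5) with geometric series gives
$$\sum_{n<b}\frac{d_n}{d_{b-1}}=\frac{x^*}{x^*-\nu}+O(\delta)+o(1),\qquad\sum_{n\ge b}\frac{d_n}{d_{b-1}}=\frac{x^*}{\lambda-x^*}+O(\delta)+o(1).$$
Together with $d_b/d_{b-1}=x^*/\lambda+O(\delta)$, this shows that $u(b)$ and $u(b+1)$ are within $O(\delta)+o(1)$ of $u_0$ and $u_1$, respectively. For small $\delta$, the choice of $A$ now gives
$$G(b)=N\Big(\frac{b-t}N-u(b)\Big)\to+\infty,\qquad G(b+1)=1+N\Big(\frac{b-t}N-u(b+1)\Big)\to-\infty .$$
This settles the last two endpoints. ∎

**Theorem 3.** *Let $\nu\ge0$ and $\max(m,\nu)<\min(\lambda,M)$. There are constants $s$ and $c>0$ such that, for every sufficiently large $R$, the policy (6) has at least*
$$\exp\Big(c\,\frac{R\log\log R}{\log R}\Big)$$
*strict equilibria, none of which is a threshold strategy. If $\nu>0$, every state is positive recurrent under each of them, and their stationary distributions are distinct.*

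**Proof.** Choose an integer $N=\Theta(\ell)$ with $N\min A\ge\ell$ and $N(1-\max A)\ge\ell$. The window contains $2\delta R+O(1)$ states. With $K=\lfloor\delta R/N\rfloor$, we can therefore choose states $t_i=t_0+iN$ such that $[t_0-\ell,t_{K+1}+\ell]$ lies in the window.

For each $1\le i\le K$ choose any integer $b_i$ with $(b_i-t_{i-1})/N\in A$. Let $p$ prescribe joining exactly on
$$[0,t_0)\cup[b_1,t_1)\cup\dots\cup[b_K,t_K).$$
Then $t_0,\dots,t_K$ are peaks, and Lemma 6 gives (1) for $t_0<n\le t_K$.

For $n\le t_0$, parts (ii) and (iii) of Lemma 1, followed by Lemma 5, give
$$v(n;p)\le v(n;p^{(t_0)})\le v(t_0;p^{(t_0)})=\frac{t_0R}{t_0+c_{t_0}}+o(1)<R .$$

For $n>t_K$, choose $b_{K+1}$ by the same rule as the other $b_i$, and let $p'$ prescribe joining exactly on $[0,t_K)\cup[b_{K+1},t_{K+1})$. Then $p\le p^{(t_K)}\le p'$. Lemma 1 and Lemma 6, the latter applied to $p'$, give
$$v(n;p)\ge v(n;p^{(t_K)})\ge v(t_K+1;p^{(t_K)})\ge v(t_K+1;p')>R .$$

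Thus $p$ is a strict equilibrium. Each $b_i$ has $\Theta(\log R)$ possible values and $K=\Theta(R/\log R)$, which gives the count.

If $\nu>0$, the chain is irreducible. It is positive recurrent because its birth and death rates are eventually $\nu$ and $M>\nu$. Its stationary distribution determines $p$ through $\lambda_n=\mu_{n+1}\pi_{n+1}/\pi_n$. ∎

## 7 Numerical Example

Non-threshold equilibria already occur in small two-speed systems. Let $\nu=0$, $\lambda=13$, $\mu_1=1$, and $\mu_n=13$ for $n\ge2$. Starting from state $n$, only the last of the first $n$ departures can occur from state $1$, and it does so exactly when nobody joins in the meantime. Lemma 1(i) gives
$$13\,v(n)=n+12\prod_{i=1}^n\frac{\mu_i}{\mu_i+\lambda_i}.$$
If customers join exactly when they find $0$, $8$ or $9$ others, the delays are as follows.

| Customers found, $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
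|---|---|---|---|---|---|---|---|---|---|---|---|
| $13\,v(n+1)$ | 13 | 14 | 15 | 16 | 17 | 18 | 19 | 14 | 12 | 13 | $n+4$ |
| $p_n$ | 1 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 0 |

This strategy is a strict equilibrium whenever $1<R<14/13$. Thus an equilibrium need not prescribe balking at every state beyond the first one where joining is unprofitable, as is asserted within the proof of Lemma 1 of Burnetas and Dimitrakopoulos (2017). The statement of that lemma is unaffected.

## 8 Conclusion and Extensions

For service rates in $[m,M]$ and large rewards, threshold strategies describe all equilibria of all nondecreasing policies exactly when $\lambda\le m$. Without captive customers, the largest number of pure equilibria changes at this boundary from $O(R)$ to $2^{\Theta(R)}$. With a fixed captive rate below $M$, it changes from $O(R)$ to at least $\exp(cR\log\log R/\log R)$. For $\lambda>m$, therefore, no extension of the threshold search can list all pure equilibria in time polynomial in $R$.

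Several questions remain. We have not determined the best constant in the exponent of Theorem 1, or whether the count can be fully exponential for fixed $\nu>0$. The policy of Theorem 1 is finely tuned, and both counting results use a number of speeds proportional to $R$, so the maximum count for a bounded number of speeds is open. Finally, Theorem 3 gives no lower bound on the stationary probability of the higher peaks, while Theorem 2 gives two modes of comparable probability. It would be interesting to know how many such modes an equilibrium can have for a given captive share.
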